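# A SHORT PROOF OF THE UNIFORM IN $P$ WEAK APPROXIMATION THEOREM FOR EMPIRICAL PROCESSES

Claude

*Autonomous unpublished manuscript*

*AMS Subject Classifications:* Primary 60F17; Secondary 60B12, 60F05.

*Key Words and Phrases:* coupling, empirical process, functional Donsker class, uniform entropy, uniform integrability, weak approximation.

## ABSTRACT

Let $\mathcal F$ be a permissible class of functions with finite Pollard–Kolčinskii entropy integral, and let its envelope be uniformly square integrable over a family $\mathcal P$ of probability measures. The main theorem of Sheehy and Wellner (1988) says that $\mathcal F$ is then a $\mathcal P$-uniform functional Donsker class. We give a short, complete proof, with convergence in mean square.

The simplification is in the coupling. We cut the sample into blocks of explicit lengths and, on each block, nearly minimize the largest variance of the error at a single function. Variances add over blocks, and the supremum norm is recovered only in the last step. The proof needs no rate in the central limit theorem, no finite-dimensional invariance principle, and no Glivenko–Cantelli theorem.

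## Outline

0. Introduction
1. The uniform limit theorems
2. Proofs for section 1

References

## 0. Introduction.

Pollard (1982) proved a central limit theorem for empirical processes under an entropy condition that does not involve the underlying law $P$. Dudley and Philipp (1983) showed that such central limit theorems can be expressed as approximations of the partial sums by sums of independent Brownian bridges. In the real-valued case this form goes back to Major (1976), and in separable Banach spaces to Philipp (1980). Theorem 1.3 of Sheehy and Wellner (1988), hereafter SW, makes the approximation uniform in $P\in\mathcal P$; their theory is developed further in Sheehy and Wellner (1992). A proof has to answer two questions.

I. (Equicontinuity). Why do the empirical and Gaussian processes oscillate little over nearby functions, uniformly in $P$?

II. (Coupling). How can one sequence of bridges be built whose partial sums stay close to the empirical ones at all times, uniformly in $P$?

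Question I has a short answer, due in essence to Pollard (1989). We include it, with the constants tracked over $\mathcal P$. Together with a finite-dimensional central limit theorem, it gives uniform convergence in law, as in van der Vaart and Wellner (1996), theorem 2.8.3.

Question II is the long part. SW prove the approximation at the terminal time only. For the full theorem they outline an adaptation of Dudley (1984), theorem 4.1.1. That route passes through the Prohorov bounds of Yurinskii (1977), Strassen's theorem, and a uniform invariance principle in $\mathbb R^k$. It then splices together couplings made on finer and finer nets, at times dictated by the earlier estimates.

We replace all of this by one observation. Judge a coupling of a block of observations by
$$\sup_{f}\ \operatorname{Var}(\text{error at } f),$$
with the supremum outside the expectation. This cost is subadditive over independent blocks, and Lindeberg's theorem shows that its minimum is small compared with the block length. Concatenating nearly optimal blocks therefore gives a coupling that is good at each single $f$. The answer to question I concerns only the two marginal laws, so it holds under this coupling and moves the supremum inside.

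The statements, and further credits, are in section 1. The proofs are in section 2.

## 1. The uniform limit theorems

**Notation and hypotheses**

Let $\mathcal P$ be a family of probability measures on a measurable space $(A,\mathcal A)$. Let $\mathcal F$ be a nonempty class of measurable real functions on $A$, with measurable real envelope $F$. We work on
$$(\Omega,\Sigma,Pr_P)=(A^\infty,\mathcal A^\infty,P^\infty)\times([0,1],\text{Borel},\text{Lebesgue}),$$
with coordinates $X_1,X_2,\dots$ and $U$. Write $\|\cdot\|_Q$ for the norm of $L_2(Q)$, and $\|Y\|_2=(E_PY^2)^{1/2}$ for a random variable $Y$. The empirical measure is $\mathbb P_n$. Put
$$\bar f=f-Pf,\qquad \tau_P(f,g)=\|\bar f-\bar g\|_P,\qquad S_m(f)=\sum_{i\le m}\bar f(X_i),\qquad \mathbb X_n=n^{-1/2}S_n .$$
For $x:\mathcal F\to\mathbb R$ let
$$\|x\|_{\mathcal F}=\sup_f|x(f)|,\qquad \operatorname{osc}_\delta(x)=\sup\{|x(f)-x(g)|:\tau_P(f,g)<\delta\}.$$
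Let $C(\mathcal F,P)$ be the space of bounded, $\tau_P$-uniformly continuous functions on $\mathcal F$. A *$P$-Brownian bridge* is a centered Gaussian process with covariance $P(\bar f\bar g)$ and all paths in $C(\mathcal F,P)$.

**Definition 1.1.** For $u>0$, $N(u)$ is the supremum of those $m$ for which there are $f_1,\dots,f_m\in\mathcal F$ and a measure $Q=k^{-1}\sum_{i\le k}\delta_{x_i}$ with $\|f_i-f_j\|_Q>u\|F\|_Q$ for all $i\ne j$.

**Definition 1.2.** (Pollard, 1984). The class $\mathcal F$ is *permissible* if $\mathcal F=\{f_t:t\in\Theta\}$, where $\Theta$ is an analytic subset of a compact metric space and $(x,t)\mapsto f_t(x)$ is jointly measurable.

Our hypotheses are exactly those of SW:

(i) $\mathcal F$ is permissible and $\int_0^1\sqrt{\log N(u)}\,du<\infty$.

(ii) $\sup_{P\in\mathcal P}P(F^21_{[F\ge\lambda]})\to0$ as $\lambda\to\infty$.

**Equicontinuity and weak approximation**

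**Theorem 1.1.** Under (i) and (ii), a $P$-Brownian bridge $Z$ exists for each $P\in\mathcal P$, and
$$\sup_{P\in\mathcal P}\big\|\,\|Z\|_{\mathcal F}\big\|_2<\infty,\qquad \lim_{\delta\to0}\ \sup_{P\in\mathcal P}\|\operatorname{osc}_\delta(Z)\|_2=0,\tag{1}$$
$$\lim_{\delta\to0}\ \limsup_{n\to\infty}\ \sup_{P\in\mathcal P}\|\operatorname{osc}_\delta(\mathbb X_n)\|_2=0.\tag{2}$$

**Theorem 1.2.** Under (i) and (ii), for each $P\in\mathcal P$ there are iid $P$-Brownian bridges $Z_1,Z_2,\dots$ on $(\Omega,\Sigma,Pr_P)$ whose sums $T_m=Z_1+\dots+Z_m$ satisfy
$$\sup_{P\in\mathcal P}\ n^{-1/2}\Big\|\max_{m\le n}\|S_m-T_m\|_{\mathcal F}\Big\|_2\to0\qquad\text{as }n\to\infty.\tag{3}$$

**Corollary 1.1.** (SW, theorem 1.3). Under (i) and (ii), $\mathcal F$ is a $\mathcal P$-uniform functional Donsker class. That is, the bridges $Z_i$ are bounded and uniformly continuous in probability, uniformly over $\mathcal P$, and for every $\varepsilon>0$
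$$\sup_{P\in\mathcal P}Pr_P^*\Big\{n^{-1/2}\max_{m\le n}\|S_m-T_m\|_{\mathcal F}>\varepsilon\Big\}\to0 .\tag{4}$$

The corollary follows from (1) and (3) by Chebyshev's inequality. Keeping only $m=n$ gives corollary 1.3 of SW. Since $\tau_P(f,g)\le\|f-g\|_P$, statement (2) gives both conclusions of their theorem 1.2.

**Remarks and discussion**

1. No novelty is claimed for theorem 1.1. The chaining is that of Dudley (1967). Gaussian symmetrization, and the second use of the maximal inequality on absolute values, are taken from Pollard (1989).

2. Several ingredients of theorem 1.2 are also old. The central limit theorem in the quadratic transport distance is in Mallows (1972) and Bickel and Freedman (1981). Joining couplings along a common marginal is as in Berkes and Philipp (1979). Coupling block sums goes back at least to Csörgő and Révész (1975). The closest argument we know is that of Mies and Steland (2023), who combine quadratic block couplings with Doob's inequality in $\mathbb R^d$, for a fixed sample size and more than two moments.

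3. Couplings that control one function at a time occur in the Hungarian constructions of Koltchinskii (1994) and Grama and Nussbaum (2002). Berthet and Mason (2006) couple blocks in the supremum norm, and obtain rates for bounded classes under stronger entropy conditions. What is added here is the use of the largest single-function variance as the quantity to be minimized. Nets then serve only to estimate errors and never have to be matched between blocks, and the block lengths can be fixed independently of $\mathcal F$ and $\mathcal P$.

## 2. Proofs for section 1

**Preliminaries**

Besides the strong law of large numbers, Lindeberg's theorem in $\mathbb R^r$, and Doob's $L_2$ inequality, we use three general facts.

**A.** (Pollard, 1984, appendix C). If $\Theta$ is analytic and $g(\omega,t)$ is jointly measurable, then $\sup_{t\in\Theta}g(\omega,t)$ is measurable for the completion of any probability measure in $\omega$.

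**B.** (Bickel and Freedman, 1981, lemmas 8.1 and 8.3). For laws on $\mathbb R^r$ with finite second moments, let $d_2(\mu,\nu)$ be the infimum of $(E|\xi-\zeta|^2)^{1/2}$ over pairs with $\xi\sim\mu$ and $\zeta\sim\nu$. The infimum is attained and $d_2$ is a metric. Convergence in $d_2$ is equivalent to weak convergence together with convergence of $E|\xi|^2$.

**C.** (Transfer; Kallenberg, 2002, theorem 6.10). Let $(\xi',\zeta')$ be a pair of random elements of Polish spaces. Let $\xi$ have the law of $\xi'$, and let $U$ be uniform and independent of $\xi$. Then there is a measurable $\phi$ such that $(\xi,\phi(\xi,U))$ has the law of $(\xi',\zeta')$.

All probability spaces are completed. By Fubini's theorem, $Pf_t$ and $\tau_P(f_s,f_t)$ are Borel functions of the indices. The space $(\mathcal F,\tau_P)$ is separable by (7) below, so $t\mapsto f_t$ is Borel into it, and $Z(f_t)$ is jointly measurable for any bridge $Z$. Thus fact A, applied to $\Theta$ or $\Theta^2$, makes every supremum below measurable. In particular, Fubini's theorem applies to these suprema.

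By (ii) there is a constant $M$ with $\|F\|_P<M$ for all $P\in\mathcal P$. Put $V=F+M$. Then
$$|\bar f|\le V,\qquad \|V\|_P\le2M,\qquad \kappa(\lambda)\equiv\sup_{P\in\mathcal P}P(V^21_{[V>\lambda]})\to0\quad\text{as }\lambda\to\infty.\tag{5}$$
Put $\ell(u)=\sqrt{\log 2N(u)}$ and $J(\eta)=\int_0^\eta\ell(u)\,du$. Since $\ell$ is nonincreasing, (i) shows that every $N(u)$ is finite and that
$$\eta\,\ell(\eta)\le J(\eta)\to0\qquad\text{as }\eta\to0.\tag{6}$$

**Lemma 2.1.** If $Q$ is any probability measure with $QF^2<\infty$, then $\mathcal F$ is covered by at most $N(u)$ closed balls of $L_2(Q)$ of radius $u\|F\|_Q$, with centers in $\mathcal F$.

**Proof.** Suppose $\|f_i-f_j\|_Q>u\|F\|_Q$ for all $i\neq j$ in $\{1,\dots,m\}$. By the strong law, these finitely many strict inequalities also hold for some empirical measure drawn from $Q$. Hence $m\le N(u)$, and a maximal such family supplies the centers. $\square$

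In particular, given $\delta>0$, set $r=N(\delta/M)$, a number that does not depend on $P$. For each $P\in\mathcal P$ there are $f_1,\dots,f_r\in\mathcal F$, possibly repeated, with
$$\min_{j\le r}\tau_P(f,f_j)<\delta\qquad\text{for all }f\in\mathcal F.\tag{7}$$

**Equicontinuity**

**Lemma 2.2.** Let $W$ be the isonormal process on a Hilbert space, that is, the centered Gaussian process whose covariance is the inner product. Let $K$ be a countable set of vectors of norm at most $\sigma$. If, for each $u\in(0,1]$, $K$ is covered by $N(u)^2$ closed balls of radius $au$, then
$$\Big\|\sup_{t\in K}|W(t)|\Big\|_2\le4\sigma\ell(\eta)+24aJ(\eta)\qquad\text{for }0<\eta\le1.$$

**Proof.** Let $Y_1,\dots,Y_m$ be centered normal with variances at most $s^2$. Then $E\exp(Y_i^2/4s^2)\le\sqrt2$, so Jensen's inequality gives $E\max_i Y_i^2\le4s^2\log(\sqrt2\,m)$. Consequently
$$\big\|\max_i|Y_i|\big\|_2\le4s\,\ell(u)\qquad\text{if }m\le N(u)^4.\tag{a}$$
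Let $u_j=2^{-j}\eta$, and let $p_jt$ be the center of a ball containing $t$ in the cover of radius $au_j$. Then $\|p_0t\|\le\sigma+au_0$. The links $p_jt-p_{j-1}t$ have norm at most $3au_j$ and take at most $N(u_j)^4$ values. Since $\sum_j\|p_jt-t\|<\infty$, almost surely
$$W(t)=W(p_0t)+\sum_{j\ge1}W(p_jt-p_{j-1}t)\qquad\text{for all }t\in K.$$
By (a) and Minkowski's inequality, the supremum has norm at most $4\sigma\ell(\eta)+12a\sum_{j\ge0}u_j\ell(u_j)$. The sum is at most $2J(\eta)$. $\square$

**Proof of theorem 1.1.** Let $W$ be isonormal on $L_2(P)$, and set $Z(f)=W(\bar f)$ on a countable $\tau_P$-dense subset of $\mathcal F$. Apply lemma 2.2 to the vectors $\bar f$, with $\sigma=a=M$ and $\eta=1$. Then apply it to the differences $\bar f-\bar g$ of norm less than $\delta\le1$, with $\sigma=\eta=\delta$ and $a=2M$. Lemma 2.1 provides the covers. By (6), on the dense subset,
$$\big\|\sup_f|Z(f)|\big\|_2\le28MJ(1),\qquad \|\operatorname{osc}_\delta(Z)\|_2\le(4+48M)J(\delta).$$
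The oscillation is monotone in $\delta$, so almost every path is bounded and uniformly continuous. Extend these paths to $\mathcal F$ by continuity, and set the others equal to zero. The result is a bridge with the same bounds, which proves (1).

For (2), let
$$H=\{\bar f-\bar g:\tau_P(f,g)<\delta\},\qquad \sigma_n=\sup_{h\in H}\|h\|_{\mathbb P_n},$$
and let $K$ be either $H$ or $|H|=\{|h|:h\in H\}$. Take an independent copy $(X_i')$ of the sample and, independently, iid standard normal variables $\gamma_i$ with signs $\epsilon_i$. With suprema over $h\in K$,
$$\begin{aligned}
\Big\|\sup\Big|\sum_{i\le n}(h(X_i)-Ph)\Big|\Big\|_2
&\le\Big\|\sup\Big|\sum_{i\le n}\epsilon_i(h(X_i)-h(X_i'))\Big|\Big\|_2\\
&\le\sqrt{2\pi}\,\Big\|\sup\Big|\sum_{i\le n}\gamma_ih(X_i)\Big|\Big\|_2 .
\end{aligned}\tag{a}$$
The first step is Jensen's inequality and symmetry. The second is the triangle inequality, followed by Jensen's inequality with $E|\gamma_i|=\sqrt{2/\pi}$.

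Given the sample, $h\mapsto n^{-1/2}\sum_i\gamma_ih(X_i)$ is isonormal on $L_2(\mathbb P_n)$. It has continuous paths, so $K$ may be replaced by a countable dense subset. With $R=(P+\mathbb P_n)/2$,
$$\|\bar f-\bar g\|_{\mathbb P_n}\le\|f-g\|_{\mathbb P_n}+\|f-g\|_P\le2\|f-g\|_R .$$
So lemma 2.1, applied to $R$, covers $H$ by $N(u)^2$ balls of $L_2(\mathbb P_n)$ of radius $4u\|F\|_R$. Taking absolute values gives such a cover of $|H|$. Since $E_P\|F\|_R^2\le M^2$, lemma 2.2 and (a) yield, with an absolute constant $C$,
$$\Big\|\sup_{h\in K}\sqrt n\,|(\mathbb P_n-P)h|\Big\|_2\le C\big(\|\sigma_n\|_2\,\ell(\eta)+MJ(\eta)\big).\tag{b}$$

We use (b) twice. First take $K=|H|$ and $\eta=1$. Since $\|\sigma_n\|_2\le4M$ by (5), the right side is at most $B\equiv5CMJ(1)$. Every $h\in H$ satisfies $P|h|<\delta$ and $h^2\le2\lambda|h|+4V^21_{[V>\lambda]}$. Therefore
$$E_P\sigma_n^2\le2\lambda(\delta+Bn^{-1/2})+4\kappa(\lambda).$$
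Letting $n\to\infty$, $\delta\to0$, and $\lambda\to\infty$ in turn shows that $\lim_\delta\limsup_n\sup_P\|\sigma_n\|_2=0$. Now (b) with $K=H$ bounds the left side of (2) by $CMJ(\eta)$. Let $\eta\to0$. $\square$

**The coupling**

By (7), $C(\mathcal F,P)$ is a separable Banach space. Its Borel sets are generated by the evaluations, so all $P$-Brownian bridges have the same law on it.

A *coupling of length $b$* is a measurable function of $(X_1,\dots,X_b,U)$ whose value $(Z_1,\dots,Z_b)\in C(\mathcal F,P)^b$ consists of iid $P$-Brownian bridges. Its *cost* is
$$\sup_{f\in\mathcal F}\ b^{-1/2}\,\|S_b(f)-T_b(f)\|_2\ \le\ 2M .$$
Let $w_b(P)$ be the infimum of the costs, and put $w_b=\sup_{P\in\mathcal P}w_b(P)$.

**Lemma 2.3.** $w_b\to0$ as $b\to\infty$.

**Proof.** Fix $\delta>0$ and take $f_1,\dots,f_r$ from (7). The vector $\xi=b^{-1/2}(S_b(f_j))_{j\le r}$ has a law $\mu_{b,P}$ whose covariance $\Gamma_P$ does not depend on $b$. Let $\nu_P$ be the centered normal law with this covariance. We claim that
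$$\sup_{P\in\mathcal P}d_2(\mu_{b,P},\nu_P)\to0.\tag{a}$$
If not, the distance stays away from zero along some sequence $(b,P)$ with $b\to\infty$. The entries of $\Gamma_P$ are bounded by $M^2$, so we may assume that $\Gamma_P\to\Gamma$. The summands $(\bar f_j(X_i))_{j\le r}$ have length at most $\sqrt r\,V(X_i)$, so (5) gives Lindeberg's condition. Hence both $\mu_{b,P}$ and $\nu_P$ converge weakly to the centered normal law with covariance $\Gamma$, and their common second moment $\operatorname{tr}\Gamma_P$ tends to $\operatorname{tr}\Gamma$. By fact B both converge to that law in $d_2$, a contradiction.

Split $U$ into two independent uniform variables. With the first, fact C produces $\zeta\sim\nu_P$ such that $(\xi,\zeta)$ attains $d_2(\mu_{b,P},\nu_P)$. For any $b$ iid bridges, the vector $b^{-1/2}(T_b(f_j))_{j\le r}$ has law $\nu_P$. So with the second uniform variable, fact C produces iid bridges $Z_1,\dots,Z_b$ for which this vector equals $\zeta$ almost surely.

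Replacing $f$ by its nearest $f_j$ changes each of $b^{-1/2}S_b(f)$ and $b^{-1/2}T_b(f)$ by less than $\delta$ in $L_2$. Thus this coupling costs at most $2\delta+d_2(\mu_{b,P},\nu_P)$. By (a), $\limsup_b w_b\le2\delta$. $\square$

We can now define the bridges of theorem 1.2. Cut the positive integers into consecutive blocks of lengths $b_k=\lceil k^{1/3}\rceil$, with endpoints $t_k=b_1+\dots+b_k$ and $t_0=0$. Split $U$, through its binary digits, into independent uniform variables $U_1,U_2,\dots$. To the observations in block $k$ and to $U_k$, apply a coupling of length $b_k$ and cost at most
$$c_k\equiv w_{b_k}+1/k .$$
Different blocks are independent, so this defines an iid sequence of $P$-Brownian bridges $Z_1,Z_2,\dots$ on $(\Omega,\Sigma,Pr_P)$. Write $D_m=S_m-T_m$.

**Lemma 2.4.** As $n\to\infty$,
$$\rho_n\equiv\sup_{P\in\mathcal P}\ \sup_{f\in\mathcal F}\ n^{-1/2}\Big\|\max_{m\le n}|D_m(f)|\Big\|_2\to0 .$$

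**Proof.** The sequence $D_{t_k}(f)$ has independent centered increments with variances at most $b_kc_k^2$. By Doob's inequality,
$$E_P\max_{k:\,t_k\le n}D_{t_k}(f)^2\le4\sum_{k:\,t_k\le n}b_kc_k^2=o(n),\tag{a}$$
because $c_k\to0$ and these $b_k$ sum to at most $n$. The bound does not involve $P$ or $f$.

For $m\le n$, let $m'$ be the last endpoint not exceeding $m$; then $m-m'\le b_n$. Let $(Y_i)$ be either of the centered iid sequences $(\bar f(X_i))$ and $(Z_i(f))$. The first is dominated by $V(X_i)$, and the second is normal with variance at most $M^2$. Hence $\|Y_11_{[|Y_1|>\lambda]}\|_2\le e(\lambda)$ for a function $e(\lambda)\to0$ that does not involve $P$ or $f$.

Let $Y_i^\lambda$ be $Y_i1_{[|Y_i|>\lambda]}$ minus its mean. Then $|Y_i-Y_i^\lambda|\le2\lambda$, and Doob's inequality gives
$$\begin{aligned}
\Big\|\max_{m\le n}\Big|\sum_{m'<i\le m}Y_i\Big|\Big\|_2
&\le2\lambda b_n+2\Big\|\max_{m\le n}\Big|\sum_{i\le m}Y_i^\lambda\Big|\Big\|_2\\
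&\le2\lambda b_n+4\sqrt n\,e(\lambda).
\end{aligned}\tag{b}$$
Since $b_n=o(\sqrt n)$, (a) and the two cases of (b) give $\limsup_n\rho_n\le8e(\lambda)$. Let $\lambda\to\infty$. $\square$

**Proof of theorem 1.2.** Fix $\delta>0$ and take $f_1,\dots,f_r$ from (7). For every $m$,
$$\|D_m\|_{\mathcal F}\le\sum_{j\le r}|D_m(f_j)|+\operatorname{osc}_\delta(S_m)+\operatorname{osc}_\delta(T_m).$$
Each of $\operatorname{osc}_\delta(S_m)$ and $\operatorname{osc}_\delta(T_m)$ is a supremum of absolute values of martingales. Each is therefore a submartingale, for the completed filtration of the $X_i$ and of the $Z_i$ respectively. Moreover, $n^{-1/2}T_n$ is a $P$-Brownian bridge. So Doob's inequality gives
$$n^{-1/2}\Big\|\max_{m\le n}\|D_m\|_{\mathcal F}\Big\|_2\le r\rho_n+2\|\operatorname{osc}_\delta(\mathbb X_n)\|_2+2\|\operatorname{osc}_\delta(Z_1)\|_2 .$$
Take the supremum over $P$, let $n\to\infty$, and then let $\delta\to0$. The three terms vanish by lemma 2.4, (2), and (1), respectively. $\square$
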